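\documentclass[oneside,english]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb E}
\newcommand{\Ent}{\mathcal H}

\begin{document}

\title{{\it CLUSTERS, JOKERS AND HARD REGIONS:\\ A CLASSIFICATION OF CONSTRAINT SATISFACTION PROBLEMS}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Survey Propagation (SP) was proposed for general discrete constraint satisfaction problems on the basis of three hypotheses: solutions form exponentially many clusters; a cluster is described by its joker state, the list of values each variable takes in it; and random instances have a hard region. We determine where each can hold, among all finite constraint languages in which variables may be fixed and constraints may be built from gadgets. Exponentially many well separated clusters can occur if and only if the language simulates Horn clauses or linear equations. Joker states distinguish the clusters of every instance if and only if it does not simulate linear equations. The latter condition is also necessary and sufficient for local algorithms to satisfy all but an arbitrarily small fraction of the constraints in every nearly satisfiable sparse random ensemble. A parallelogram law for clusters separates the polynomial from the NP-complete side of the Bulatov--Zhuk dichotomy. Finally, for random coset constraints over any finite group, abelian or not, we prove that SP with coset-valued jokers gives the logarithm of the probability of satisfiability up to $o(n)$ in every sparse random ensemble.
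\end{abstract}
\maketitle

\section{Introduction}

In this paper we determine the range of validity of the picture behind Survey Propagation (SP). Braunstein, M\'ezard, Weigt and Zecchina \cite{BMWZ} extended the SP equations of \cite{MZ} to an arbitrary discrete constraint satisfaction problem (CSP) by letting each variable take a \emph{set} of values, a joker. They assumed that the solutions split into many distant clusters, that a cluster may be identified with its vector of jokers, and that this structure defeats local methods. They left the rigorous formulation open. Much has since been proved for $K$-\textsc{sat}: its solutions do cluster for large $K$ \cite{MMZ,ART}, SP is belief propagation on an enlarged space \cite{BZ,MMW}, and its threshold prediction is an upper bound \cite{AV} which is exact for large $K$ \cite{DSS}. Our question is the one raised by the generality of \cite{BMWZ}: \emph{for which CSPs can this picture hold?}

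Theorem \ref{main} answers it for every finite constraint language in which variables can be fixed. There are four classes, and the table gives the worst behavior that occurs in each.

\begin{center}
\begin{tabular}{c|l|l|l|l}
class & example & distant clusters & clusters per joker state & hard region\\ \hline
1 & 2-\textsc{sat} & boundedly many & one & no\\
2 & Horn-\textsc{sat} & exponentially many & one & no\\
3 & \textsc{xorsat} & exponentially many & many, parallelogram law & yes\\
4 & 3-\textsc{sat}, 3-\textsc{col} & exponentially many & many, no such law & yes
\end{tabular}
\end{center}

Clustering, hardness for local algorithms and NP-completeness thus begin at three different places. In particular, the joker description is faithful on all instances exactly for the languages that have no hard region.

This leaves room for SP to be correct on \emph{random} instances of a hard language. Theorem \ref{sp} proves that it predicts satisfiability correctly for the subgroup problems of Feder and Vardi \cite{FV}, the prototypes of class 3. Here the jokers range over the cosets of all subgroups, so the general formalism of \cite{BMWZ} is really needed. Earlier exact results concern linear equations over fields, abelian groups and commutative rings \cite{ACGM,CEGHR,GM}. Our proof covers every finite group and all multi-type ensembles, and needs no interpolation or convexity.

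The closest earlier classifications are the Boolean dichotomy for connectivity under single flips \cite{GKMP} and the topological dichotomies of \cite{SW,Meyer}. They do not concern the number of distant clusters, joker states or random instances. The conjecture that local algorithms are always optimal on sparse random graphs \cite{HLS} was refuted in \cite{GS}; we identify the languages for which its satisfiability version survives.

Two restrictions should be kept in mind. The negative statements exhibit some ensemble built from gadgets over the language, and say nothing new about the standard ensembles of 3-\textsc{sat} or 3-\textsc{col}. Also, ``hard'' refers to algorithms of bounded radius, which include message passing with a bounded number of rounds but not SP iterated to convergence.

The paper is organized in the following way. Sec.~\ref{gen} gives the definitions and states the classification. Sec.~\ref{clu} treats clusters and joker states, and Sec.~\ref{loc} local algorithms. Sec.~\ref{sur} proves the exactness of SP for groups.

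\section{Generalities}\label{gen}

\subsection{Constraint languages}

Variables take values in $D=\{1,\dots,q\}$. A {\bf language} is a finite set $\Gamma$ of relations on $D$ containing all one-element unary relations; these are the constraints created by decimation. A {\bf gadget} is a relation defined from $\Gamma$ and equality by conjunctions and existential quantifiers. The set of gadgets is denoted $\langle\Gamma\rangle$.

An instance over $\Gamma$ has variables $x_1,\dots,x_n$ and constraints $a$, each requiring a tuple $x_{I(a)}$ to lie in a relation $R_a\in\langle\Gamma\rangle$. The {\bf cost} of a configuration is the number of violated constraints, and $S$ is the set of solutions. The factor graph joins each function node $a$ to the variable nodes $i\in I(a)$.

\subsection{Clusters}

\begin{defn}
Let $L\ge1$. Two solutions lie in the same {\bf $L$-cluster} if they are joined by a path of solutions which changes at most $L$ variables per step. The {\bf joker state} of a cluster $K$ is the list of the sets $\{s_i:s\in K\}$, $i=1,\dots,n$. The distance $d(K,K')$ is the least Hamming distance between their members.
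\end{defn}

\begin{defn}
An instance obeys the {\bf parallelogram law} at scale $L$ if, whenever $L$-clusters $K_1,K_2,K_3$ have the same joker state, there is an $L$-cluster $K_4$ with
$$d(K_3,K_4)\le d(K_1,K_2),\qquad d(K_1,K_4)\le d(K_2,K_3).$$
\end{defn}

\subsection{Ensembles and local algorithms}

Fix $r\ge1$ and let each variable node stand for a block of $r$ variables. Fix finitely many types of function nodes, each type carrying a relation $R\subset(D^r)^k$ from $\langle\Gamma\rangle$, where $k$ may depend on the type. The \emph{color} of an edge consists of the type of its function node and its position there.

\begin{defn}
An {\bf ensemble} over $\Gamma$ is a sequence of random factor graphs with $n$ variable nodes such that:
\begin{itemize}
\item[(E1)] given the number of half-edges of each color at each variable node, they are matched uniformly to the half-edges of that color at function nodes, independently for different colors;
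\item[(E2)] the empirical law of these degree vectors converges in probability, together with its mean, to a fixed law of finite mean.
\end{itemize}
One may also condition on an event whose probability is bounded away from zero, such as the absence of repeated variables in a constraint.
\end{defn}

Poisson, regular and multi-type models and random lifts are all included. We write w.h.p.\ for ``with probability tending to one''. An ensemble is {\bf nearly satisfiable} if, for every $\eta>0$, the probability that some configuration has cost at most $\eta n$ does not tend to zero.

\begin{defn}
A {\bf local algorithm} gives every node an independent random label, and sets each variable node by a fixed measurable function of its colored, labelled neighborhood of a fixed radius.
\end{defn}

We use the standard fact that an ensemble converges locally, in probability, to a multi-type Galton--Watson tree. Empirical averages of bounded local functions, such as the cost per node of a local algorithm, therefore converge in probability to their expectations on the tree.

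\subsection{Three examples and the classification}

We say that $\Gamma$ {\bf simulates} a set $\Delta$ of relations on a set $V$ if there is a surjection $\pi$ from some $D'\subset D$ onto $V$ such that the preimages of the relations of $\Delta$, and of equality, lie in $\langle\Gamma\rangle$. The preimage of every relation in $\langle\Delta\rangle$ then lies in $\langle\Gamma\rangle$ too, so instances can be \emph{pulled back} along $\pi$. Three choices of $\Delta$ matter.
\begin{itemize}
\item \emph{Horn clauses:} $V=\{0,1\}$, with $x\wedge y\to z$ and the two constants. Then $\langle\Delta\rangle$ contains every relation closed under componentwise $\wedge$.
\item \emph{Linear equations:} $V$ is some nontrivial finite abelian group, with all equations in three unknowns having integer coefficients and arbitrary right-hand side. Then $\langle\Delta\rangle$ contains the equations of all lengths.
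\item \emph{3-\textsc{sat}:} $V=\{0,1\}$, with all clauses of length three. Then $\langle\Delta\rangle$ contains all Boolean relations.
\end{itemize}
A language is of {\bf class 4} if it simulates 3-\textsc{sat}. Otherwise it is of {\bf class 3} if it simulates linear equations, of {\bf class 2} if it simulates Horn clauses only, and of {\bf class 1} if it simulates neither. Satisfiability is NP-complete in class 4 and polynomial in the other classes \cite{BJK,Bul,Zhuk}.

\begin{thm}\label{main}
Let $\Gamma$ be a language.
\begin{itemize}
\item[(a)] In class 1, every instance with $n$ variables has at most $q^{(q-1)n/(L+1)}$ $L$-clusters, for every $L$. In the other classes there are $\epsilon>0$ and an ensemble with, w.h.p., at least $e^{\epsilon n}$ solutions such that every path of configurations between two of them, changing at most $\epsilon n$ variables per step, reaches cost $\epsilon n$.
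\item[(b)] In classes 1 and 2, distinct $L$-clusters of an instance have distinct joker states, for every $L$. In the other classes there are $\epsilon>0$ and an ensemble with, w.h.p., at least $e^{\epsilon n}$ $\epsilon n$-clusters, all having the same joker state.
\item[(c)] In classes 1 and 2, for every nearly satisfiable ensemble and every $\epsilon>0$, some local algorithm has cost at most $\epsilon n$ w.h.p. In the other classes there are $\epsilon>0$ and an ensemble which is satisfiable w.h.p., but on which every local algorithm has cost at least $\epsilon n$ w.h.p.
\item[(d)] In classes 1, 2 and 3, every instance obeys the parallelogram law at every scale. In class 4, for every $L\ge2$, some instance violates it.
\end{itemize}
\end{thm}

\section{Clustering}\label{clu}

\subsection{Polymorphisms}

A polymorphism of $\Gamma$ is a map $f:D^t\to D$ which, applied coordinatewise, preserves every relation of $\Gamma$. Because of the one-element relations it is idempotent: $f(c,\dots,c)=c$. The polymorphisms turn $D$ into an algebra $\mathbf D$, and the nonempty gadgets are the subalgebras of its powers \cite{BJK}. In particular, a nonempty solution set is a subalgebra of $\mathbf D^n$. A congruence is an equivalence relation compatible with all operations, and $\mathbf 1$ denotes the congruence with a single class.

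We need five known facts. The first three combine the characterization of omitted types by simulation \cite{BJK,Val,LT} with \cite[Ch.~9]{HM} and \cite{BK1}.
\begin{itemize}
\item[(F1)] In class 1, the congruences of any subalgebra of $\mathbf D^n$ are join-semidistributive: $\alpha\vee\beta=\alpha\vee\gamma$ implies $\alpha\vee\beta=\alpha\vee(\beta\wedge\gamma)$.
\item[(F2)] In classes 1 and 2, no simple quotient of such a subalgebra is abelian. Moreover, any finite set of subalgebras of powers of $\mathbf D^k$ defines a CSP of bounded width.
\item[(F3)] In classes 1, 2 and 3, $\mathbf D$ has a Taylor operation.
\item[(F4)] Let $\lambda$ be a maximal congruence of a finite algebra, with nonabelian quotient. Then some nonconstant polynomial $e(s)=f(s,c^1,\dots,c^t)$ is constant on one class of $\lambda$. (Take an idempotent polynomial onto a $\langle\lambda,\mathbf 1\rangle$-minimal set. In types 3, 4 and 5 that set meets one $\lambda$-class in a single point \cite[Thm.~2.8, Lemma~4.15]{HM}.)
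\item[(F5)] A nonempty subalgebra $B$ \emph{absorbs} $Q$ if some term operation has its value in $B$ whenever all its arguments but one lie in $B$. A finite idempotent abelian algebra has no proper absorbing subalgebra. If a finite idempotent algebra has a Taylor operation, and none of its subalgebras has a proper absorbing subalgebra, then it has a term operation $m$ with $m(x,y,y)=m(y,y,x)=x$ \cite{BKS}.
\end{itemize}
The words ``abelian'', ``Taylor'' and ``bounded width'' are used below only through these facts and Theorem \ref{prague}.

Let $\theta$ be the relation ``to lie in the same $L$-cluster'' on a subalgebra $S$ of $\mathbf D^n$. If one argument of a polymorphism changes in at most $L$ coordinates, so does the result. Hence \emph{$\theta$ is a congruence}, and by idempotence every cluster is a subalgebra.

\subsection{The number of clusters}

We prove the bound in (a). For a nonempty subalgebra $S$ with projections $S_i$, put $w(S)=\sum_i(|S_i|-1)\le(q-1)n$. We show by induction on $w(S)$ that $S$ has at most $q^{w(S)/(L+1)}$ clusters. Let $\rho_i$ be the congruence ``to agree at $i$'', and set
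$$N(i)=\{j:\rho_i\vee\rho_j\ne\mathbf 1\}.$$

Suppose first that $|N(i)|\le L$ for all $i$. By (F1),
$$\rho_i\vee\bigwedge_{j\notin N(i)}\rho_j=\mathbf 1 .$$
Solutions which agree outside $N(i)$ are one step apart, so $\theta\vee\rho_i=\mathbf 1$ for all $i$. A second use of (F1) gives $\theta=\theta\vee\bigwedge_i\rho_i=\mathbf 1$. There is a single cluster.

Otherwise choose $i$ with $|N(i)|\ge L+1$, and split $S$ into the subalgebras $S^c=\{s:s_i=c\}$, $c\in S_i$. For $j\in N(i)$ we have $S^c_j\neq S_j$. Indeed, if not, every solution would agree at $j$ with a member of the $\rho_i$-class $S^c$, giving $\rho_i\vee\rho_j=\mathbf 1$. Thus $w(S^c)\le w(S)-(L+1)$. The number of clusters of $S$ is at most the sum over its at most $q$ parts, which completes the induction. \eop

For $L=\epsilon n$ the bound does not depend on $n$. Disjoint blocks of $L+1$ equal variables show that it is sharp for $q=2$.

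\subsection{The joker states}

\begin{lem}\label{key}
Take some clusters with a common joker state $(J_i)$. Let $S'$ be the subalgebra generated by their union, and $Q$ its quotient by the restriction of $\theta$. Then every simple quotient of every subalgebra of $Q$ is abelian.
\end{lem}

\pf Each $J_i$ is a projection of a cluster, hence a subalgebra, so $S'_i=J_i$. We claim that every $\theta$-class of $S'$ also has projections $J_i$. Such a class contains an element $f(s^1,\dots,s^t)$ with each $s^j$ in one of the given clusters. For $c\in J_i$, replace each $s^j$ by a member of its cluster with $i$-th coordinate $c$. The result stays in the same class and has $i$-th coordinate $f(c,\dots,c)=c$.

A simple quotient of a subalgebra of $Q$ has the form $S''/\lambda$, where $S''$ is a subalgebra of $S'$ and the classes of $\lambda$ are unions of $\theta$-classes of $S'$. Suppose it is nonabelian, and take $e$ from (F4). This map acts coordinatewise, $e(s)_i=e_i(s_i)$, and is constant on a class with projections $J_i$. Each $e_i$ is therefore constant on $J_i=S''_i$. So $e$ is constant, a contradiction. \eop

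In classes 1 and 2, the lemma and (F2) show that $Q$ has no simple quotient. Hence $Q$ has one element and the given clusters coincide. This is the positive part of (b).

For (d), apply the lemma to $K_1,K_2,K_3$. We check, by induction on size, that no subalgebra $Q'$ of $Q$ has a proper absorbing subalgebra. Let $|Q'|\ge2$, let $B$ absorb $Q'$, and let $\lambda$ be a maximal congruence of $Q'$. The image of $B$ absorbs the abelian algebra $Q'/\lambda$, so $B$ meets every $\lambda$-class by (F5). Its intersection with a class absorbs that class, and so equals it by induction. Thus $B=Q'$.

By (F3) and (F5), some polymorphism $m$ satisfies $m(x,y,y)=m(y,y,x)=x$ on $Q$. Let $K_4$ be the cluster containing $m(K_1,K_2,K_3)$. Choose $s^j\in K_j$ with $s^1,s^2$ as close as possible. Then $m(s^1,s^2,s^3)\in K_4$ and $m(s^2,s^2,s^3)\in K_3$ differ only where $s^1$ and $s^2$ do. So $d(K_3,K_4)\le d(K_1,K_2)$, and the other inequality is symmetric.

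In class 4, let $t=L+1$ and impose on bits $z_1,\dots,z_{3t}$ the conditions
$$z_1=\dots=z_t\ \ge\ z_{t+1}=\dots=z_{3t}.$$
Substitute $y_j+y'_j \bmod 2$ for $z_j$ and pull back. For $L\ge2$ there are exactly three clusters, each with joker state $(D',\dots,D')$, and $d(K_1,K_2)=t$, $d(K_2,K_3)=2t$, $d(K_1,K_3)=3t$. The first inequality of the law forces $K_4=K_3$, and the second then fails. This proves (d). \eop

\subsection{An example of clustering: linear equations and their jokers}\label{ex}

Let $V$ be a nontrivial finite abelian group, let $k$ be large, and put $\delta=k^{-3}$. Draw a Poisson number, with mean $n/2$, of equations
\begin{equation}\label{lin}
\sum_{i\in I(a)}x_i=b_a ,
\end{equation}
with independent uniform $k$-sets $I(a)$ and uniform $b_a\in V$. The system is satisfiable w.h.p.\ by \cite[Thm.~1.5]{ACGM}, since the threshold for the number of equations per variable tends to one as $k\to\infty$. For later use, give each equation an independent uniform time $\xi_a\in[0,1]$.

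\begin{lem}\label{exp}
W.h.p., for every set $Z$ of variables with $\delta n\le|Z|\le2\delta n$, at least $\delta n$ equations with $\xi_a>1/2$ meet $Z$ exactly once.
\end{lem}

\pf For fixed $Z$ the number of such equations is Poisson with mean at least $k\delta n/5$. It falls below half its mean with probability at most $e^{-k\delta n/40}$. There are only $e^{O(\delta n\ln k)}$ sets $Z$. \eop

We turn (\ref{lin}) into three ensembles. In each of them a variable node has a \emph{reading}, which is a special symbol if one of its variables lies outside $D'$.
\begin{itemize}
\item[(A)] If $\Gamma$ simulates linear equations, pull back (\ref{lin}). The reading is $\pi(x_i)$.
\item[(B)] In the same case, first substitute $y_i+y'_i$ for $x_i$. The reading is $\pi(y_i)+\pi(y_i')$.
\item[(C)] If $\Gamma$ simulates Horn clauses, take $V=\mathbb Z_2$ in (\ref{lin}). Replace $x_i$ by a field $h_i\in\{0,1\}^2$ marking its forbidden values, as in \cite{BMWZ}. Constraint $a$ requires that each allowed value at each $i\in I(a)$ extend to a solution of equation $a$ using allowed values only. This relation is closed under unions of the allowed sets, that is, under $\wedge$ of the fields, so it can be pulled back. The reading is the allowed set, a singleton being identified with its element.
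\end{itemize}

Let $s$ solve (\ref{lin}), and let $Z$ be the set of nodes where the reading of some configuration differs from $s$. In all three ensembles, a constraint meeting $Z$ exactly once is violated. Consider a path which starts with reading $s$, changes at most $\delta n$ variables per step, and reaches $|Z|\ge\delta n$. It passes through the range of Lemma \ref{exp}, where the cost is at least $\delta n$.

The system (\ref{lin}) has w.h.p.\ at least $|V|^{n/2-o(n)}$ solutions. For large $k$, a greedy choice gives $e^{n/4}$ of them at mutual distance at least $\delta n$. Ensembles (A) and (C) now give the negative part of (a). In (B), a variable which occurs in a constraint can be moved to any value of $D'$ by adjusting its partner, and the other variables are free. All clusters therefore have the same joker state, which completes (b). \eop

\section{Local algorithms}\label{loc}

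In the next three subsections, $\Gamma$ is of class 1 or 2 and the ensemble is nearly satisfiable. We may drop any conditioning and, replacing $\mathbf D$ by $\mathbf D^r$, take $r=1$. We shall extract local marginals from near-solutions, show that they cannot transmit a bit without loss along a branching tree, and use this to fold almost all of the graph onto a fixed satisfiable instance.

\subsection{Marginals}

Give each node an independent uniform mark in $[0,1]$. Let $(T,o)$ be the local limit of the marked factor graph, rooted at a uniform node of either kind. Suppose that a sequence of marked instances converges to $T$, and that together with configurations on them it converges to $(T,o,X)$. Here $X_i$ is the value at a variable node and $X_a=(X_i)_{i\in I(a)}$.

Let $p_v$ be the conditional law of $X_v$ given $T$. The limit is unimodular \cite{AL} and the marks distinguish its nodes. Hence $p_v$ is a measurable function of $T$ rooted at $v$, and $p_i$ is a marginal of $p_a$ for $i\in I(a)$. Entropies $\Ent$ on the tree are computed under these conditional laws, so they are functions of $T$.

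\begin{defn}
An {\bf observable} consists of quantities $Y_v=g_v(X_v)$ on nodes and $Y_e$ on edges, with values in a fixed finite alphabet, such that $Y_e=g_{v,e}(Y_v)$ almost surely for both ends $v$ of $e$. The maps $g_v$ and $g_{v,e}$ depend measurably on $T$ rooted at $v$ and at $(v,e)$.
\end{defn}

The next lemma is a version of the edge--vertex entropy inequality for typical processes \cite{BBS}. Its proof uses the rematching idea of \cite{BC}.

\begin{lem}\label{ent}
The limit can be chosen so that $X$ satisfies all constraints and every observable obeys
$$\E\sum_{e\ni o}\Ent(Y_e)\le2\,\E\,\Ent(Y_o).$$
\end{lem}

\pf Fix $\ell$. The depth-$0$ view of a half-edge consists of its color, the kind of its node and the first $\ell$ binary digits of that node's mark. Its depth-$(j+1)$ view adds to this the multiset of depth-$j$ views of the partners of the other half-edges at the same node. The \emph{class} of an edge is the pair of depth-$\ell$ views of its halves. The class of a node consists of its kind, its digits and the multiset of classes of its edges. By induction on $j\le\ell$, rematching half-edges within their edge classes changes no view of depth $j$. Therefore, given the classes attached to all half-edges, the matchings within classes are uniform and independent.

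A \emph{test} specifies $\ell$, a finite alphabet, finitely many node classes $\kappa$ and edge classes $c$, and a map of the alphabet to itself for each end of each $c$. Consider any labelling of the nodes which equals a fixed letter outside the classes $\kappa$. Let $\nu_\kappa$ be its empirical law on the $n_\kappa$ nodes of class $\kappa$. Let $\mu_c$ be the empirical law, over the $n_c$ edges of class $c$, of the images of the two end labels, and let $\mathcal I(\mu_c)$ be its mutual information.

At most $\exp(\sum n_\kappa\Ent(\nu_\kappa))$ labellings have given laws $\nu_\kappa$. For each of them, Stirling's formula bounds the probability that the matchings produce given laws $\mu_c$ by $n^{O(1)}\exp(-\sum n_c\mathcal I(\mu_c))$. There are $n^{O(1)}$ possible empirical laws. So w.h.p.\ \emph{all} labellings satisfy
\begin{equation}\label{test}
\sum_c n_c\,\mathcal I(\mu_c)\le\sum_\kappa n_\kappa\Ent(\nu_\kappa)+\sqrt n .
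\end{equation}

There are countably many tests. By near satisfiability and diagonalization, we can choose a deterministic sequence of marked instances which converges to $T$, satisfies (\ref{test}) eventually for each test, and carries configurations of cost $o(n)$. Let $(T,o,X)$ be a subsequential limit. Then $X$ satisfies all constraints.

Now take an observable. As $\ell\to\infty$, the class of a node or edge generates the $\sigma$-field of the tree rooted there. So $g_v$ and $g_{v,e}$ can be approximated, with error probability tending to zero, by maps which depend only on the class of $v$, respectively on the class of $e$ and the choice of its end, and which are a fixed constant outside finitely many classes. Apply (\ref{test}) to the resulting labellings, divide by the number of nodes, and let first $n$ and then $\ell$ tend to infinity. By martingale convergence, the right side tends to $\E\Ent(Y_o)$, and the mutual information on an edge tends to that of $Y_e$ with itself, which is $\Ent(Y_e)$. All terms are bounded and the mean degree is finite. Each edge has two ends, which gives the factor $2$. \eop

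\subsection{Ties}

Let $D_v$ be the support of $p_v$, so that $D_a\subset R_a$. For adjacent $v,u$ and $B\subset D_v$, let $B+(v,u)\subset D_u$ be the set of values compatible with $B$. It is a projection if $v$ is a function node and a preimage otherwise. With $B'=B+(v,u)$,
\begin{equation}\label{mono}
p_u(B')\ge p_v(B),\qquad\text{and equality implies }\ B'+(u,v)=B .
\end{equation}

\begin{defn}
An {\bf event} at $v$ is a nonempty proper subset of $D_v$. If $B$ is an event and equality holds in (\ref{mono}), the events $B$ and $B'$ are {\bf tied}.
\end{defn}

Tied events have almost surely equal indicators. Let $F$ be the graph whose vertices are the events and whose edges are the ties. An event has at most one tie along each edge of $T$. As $T$ is a tree, each component of $F$ is a tree that projects injectively into $T$. In particular, distinct events at one node lie in distinct components.

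\begin{lem}\label{ends}
Almost surely, every component of $F$ has at most two ends.
\end{lem}

\pf Let $Y_v$ list the indicators of the events at $v$ which lie on a doubly infinite path of $F$. Let $Y_e$ list the indicators of the ties along $e$ which lie on such a path. This is an observable.

Write $Y_v=(Z_1,\dots,Z_t)$. Each $Z_j$ is listed on at least two edges at $v$. If one of them is listed on three or more, put it first. The chain rule, used as in the proof of Shearer's inequality, gives
$$\Ent(Y_e)\ge\sum_{j:\ Z_j\text{ listed on }e}\Ent(Z_j\mid Z_1,\dots,Z_{j-1}).$$
Summing, $\sum_{e\ni v}\Ent(Y_e)\ge2\Ent(Y_v)$, with a surplus of at least $\Ent(Z_1)>0$ if $Z_1$ is listed three times. By Lemma \ref{ent} there is almost surely no surplus at the root, and by unimodularity there is none anywhere. But a tree with three ends has a vertex from which infinite rays leave along three different edges, and its indicator would be listed three times. \eop

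\subsection{Folding}

We use a theorem of Barto and Kozik. Consider a finite instance with nonempty domains $P_x$ and with at most one binary constraint $P_{xy}=P_{yx}^{-1}$ on each pair of distinct variables. Assume that every variable is constrained and that each $P_{xy}$ projects onto $P_x$ and $P_y$. For $B\subset P_x$ and a walk $c$ from $x$, write $B+c$ for the set obtained by propagating $B$ through the successive relations. Concatenation of walks is written additively. The instance is a {\bf weak Prague instance} if the following holds:
\begin{itemize}
\item[$(\star)$] whenever $c$ is a closed walk at $x$ and $B+c=B$, each step of this propagation is undone by the reverse step, and the current set is $B$ at every visit to $x$.
\end{itemize}
These are conditions (P2*) and (P3) of \cite[Sec.~5]{BK2}.

\begin{thm}[\cite{BK1}, {\cite[Thm.~5.5]{BK2}}]\label{prague}
A weak Prague instance over a language of bounded width has a solution.
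\end{thm}

Property $(\star)$ survives when all relations are closed under polymorphisms. This too is due to Barto and Kozik, and we recall the reason. Choose $N$ such that $N$ and $2N$ repetitions of any closed walk act in the same way. Let $c$ be closed at $y$, let $b\in P_y$, and put $E=\{b\}+Nc$. Then $E+Nc=E$, so $(\star)$ gives $b\in E$ and $E+c=E$. Two statements follow:
\begin{itemize}
\item if $c=c_1+c_2$ with $c_1$ closed, then $b\in\{b\}+Nc+c_1$;
\item if $c=c_1+(x,y)$ and $(a,b)\in P_{xy}$, then $a\in\{b\}+Nc+c_1$.
\end{itemize}
Both pass to the closure, by applying polymorphisms to the sequences of values which witness them. Now let $B+c=B$ in the closure. The first statement gives $B\subset B+c_1$, and applied to $c_2+c_1$ it gives the opposite inclusion. The second gives $B+(y,x)\subset B+c_1$, and the opposite inclusion is automatic. Applying this to all rotations of $c$ yields $(\star)$.

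We now construct the algorithm. The heights and tags below imitate the rounding in \cite{BK2}, and merging variables with equal data is an idea of \cite{RS}.

Delete each function node of $T$ independently with probability $\gamma>0$, together with its events. By Lemma \ref{ends}, at most two infinite rays leave each vertex of $F$. Each ray visits infinitely many function nodes, so all remaining components are almost surely finite. Take a large integer $M$ and make three assignments.
\begin{itemize}
\item Each remaining component gets an independent uniform \emph{tag} in $\{1,\dots,M\}$, inherited by its events. It can be drawn from the random label of the component's node of smallest mark.
\item Each variable node gets an independent uniform \emph{name} in $\{1,\dots,M\}$.
\item Each nonempty $B\subset D_v$ gets the \emph{height} $\lfloor Mp_v(B)\rfloor$.
\end{itemize}
Call an undeleted function node $a$ \emph{good} if:
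\begin{enumerate}
\item its neighbors have distinct names;
\item at $a$, and at each of its neighbors, distinct events have distinct tags;
\item on each edge at $a$, in both directions, every strict inequality in (\ref{mono}) is also strict for the heights.
\end{enumerate}
These are finitely many conditions, and distinct events at a node have independent tags. So the probability that $a$ is good tends to $1-\gamma$ as $M\to\infty$.

The \emph{signature} of a variable node consists of its support, name, heights and tags. The signature of a good function node consists of its type, support, heights and tags, and the ordered list of its neighbors' signatures. There are finitely many signatures.

Form a binary instance whose variables are the signatures occurring with positive probability at good nodes or their neighbors, with the supports as domains. Join the signature of a good node $a$ to that of its $j$-th neighbor by the relation $\{(t,t_j):t\in D_a\}$. By condition 1 each pair carries at most one relation, and it projects onto both domains. Repeating last coordinates, we regard all domains as subsets of one power $D^k$.

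This instance satisfies $(\star)$. The property is trivial for empty and full sets. By (\ref{mono}) and condition 3, a step applied to an event either increases its height, or preserves its height and tag and is undone by the reverse step. If $B+c=B$, only the second case can occur. By condition 2, the set at any return to the starting variable is then $B$.

Close all relations under polymorphisms. By (F2) and Theorem \ref{prague}, the resulting instance has a solution. Its value at the signature of a good node $a$ is a tuple in the closure of $D_a$, hence in $R_a$, and the entries of this tuple are its values at the neighbors' signatures.

Give every variable node of $T$ the value of its signature, or an arbitrary value if that signature was not used. All good constraints are satisfied. This rule is a measurable function of the labelled rooted tree, so it can be approximated in probability by rules of finite radius. Taking $\gamma$ small, then $M$ large, then the radius large, we obtain a local algorithm whose limiting cost per variable node is below $\epsilon$. This proves the positive part of (c). \eop

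\subsection{An example of a hard region}

For the negative part we apply the overlap argument of \cite{GS} to ensemble (A). Suppose that a local algorithm has limiting cost $\eta<\delta/2$ per variable. For $t\in[0,1/2]$, resample $b_a$ in the equations with $\xi_a<t$, keeping the same random labels. Let $Z_t$ be the set of variables at which the old and new outputs have different readings. Then $|Z_t|/n$ converges in probability to some $\zeta(t)$. Since the radius is finite, $\zeta$ is continuous, and $\zeta(0)=0$.

At $t=1/2$, at least $n/8-o(n)$ right-hand sides have changed. Each such equation meets $Z_{1/2}$ unless one of the two outputs violates its version of it. So the degrees in $Z_{1/2}$ add up to at least $n/10$. The squares of all degrees add up to at most $k^2n$ w.h.p., and Cauchy--Schwarz gives $\zeta(1/2)\ge1/(100k^2)>2\delta$.

Choose $t$ with $\zeta(t)=3\delta/2$. By Lemma \ref{exp}, w.h.p.\ at least $\delta n$ unchanged equations meet $Z_t$ exactly once. Each is violated by one of the two outputs, so $2\eta\ge\delta$, a contradiction. This completes the proof of Theorem \ref{main}, with $\epsilon=\delta/3$ in the negative parts of (a)--(c). \eop

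\section{Survey propagation}\label{sur}

\subsection{The group case}

Let $D$ now be any finite group, of order $q$. Each function node $a$, of degree $k_a$, carries a subgroup $R_a\le D^{k_a}$ projecting onto every coordinate. Its constraint is $x_{I(a)}\in R_ag_a$, where the $g_a\in D^{k_a}$ are independent and uniform. Given the factor graph and the $R_a$, let $P$ be the probability that the instance is satisfiable.

Consider surveys in which the set allowed by the message $i\to a$ is a uniform right coset of a subgroup $U_{ia}$, and the set allowed by $a\to i$ is a uniform right coset of a subgroup $W_{ai}$. The SP update of \cite{BMWZ} combines independent incoming sets and conditions on the absence of contradiction. It preserves this form, with new subgroups
\begin{equation}\label{wp}
\hat U_{ia}=\bigcap_{b\neq a}W_{bi},\qquad
\hat W_{ai}=\{t_i:\ t\in R_a,\ t_j\in U_{ja}\text{ for all }j\ne i\}.
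\end{equation}
An empty intersection is $D$, and parallel edges carry separate messages. The outgoing cosets are uniform because the updates are invariant under right multiplication by $D$ and by $g_a^{-1}R_ag_a$ respectively. A {\bf fixed point} is a family of subgroups with $\hat U=U$ and $\hat W=W$.

The SP complexity \cite{MZ} is $\Sigma=\sum_i\ln z_i+\sum_a\ln z_a-\sum_{(i,a)}\ln z_{ia}$, where each $z$ is the probability that independent messages arriving at a node, or meeting on an edge, are not contradictory. Counting cosets gives
$$z_i=\frac{[D:\bigcap_aW_{ai}]}{\prod_a[D:W_{ai}]},\qquad
z_a=\frac{|R_a|\prod_i|U_{ia}|}{q^{k_a}\,|R_a\cap\prod_iU_{ia}|},\qquad
z_{ia}=\frac{|U_{ia}||W_{ai}|}{q\,|U_{ia}\cap W_{ai}|}.$$
Let $\Sigma_{\min}$ be the least complexity of a fixed point. The trivial one, $U=W=D$, shows that $\Sigma_{\min}\le0$.

\begin{thm}\label{sp}
On every factor graph, $\ln P\le\Sigma_{\min}$. If the factor graph is drawn from any ensemble whose types carry such subgroups, then $(\Sigma_{\min}-\ln P)/n\to0$ in probability.
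\end{thm}

So SP decides near satisfiability. If $\Sigma_{\min}\ge-o(n)$, then $P\ge e^{-o(n)}$, and the bounded differences inequality in the $g_a$ shows that the least cost is $o(n)$ w.h.p. If $\Sigma_{\min}\le-cn$, the least cost is of order $n$ w.h.p., since only $e^{O(\eta\ln(1/\eta))n}$ families of cosets lie within $\eta n$ changes of a given one.

\subsection{The complexity}

Let $S_0\le D^n$ be the group of solutions of the homogeneous system $x_{I(a)}\in R_a$. The group $D^n$ acts on families of cosets $(R_ag_a)$ by right multiplication. The satisfiable families form the orbit of $(R_a)$, whose stabilizer is $S_0$. Hence
$$\ln P=\Lambda-\ln|S_0|,\qquad\Lambda=n\ln q-\sum_a\ln[D^{k_a}:R_a].$$
The formulas for the $z$'s give $\Sigma=\Lambda-\beta(U,W)$, where
$$\beta(U,W)=\sum_i\ln\Big|\bigcap_aW_{ai}\Big|+\sum_a\ln\Big|R_a\cap\prod_iU_{ia}\Big|-\sum_{(i,a)}\ln|U_{ia}\cap W_{ai}| .$$
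We must therefore compare $\ln|S_0|$ with the largest value of $\beta$ at a fixed point. For subgroups $H_i$ at the variable nodes, of degrees $d_i$, put
$$\beta(H)=\sum_i(1-d_i)\ln|H_i|+\sum_a\ln\Big|R_a\cap\prod_{i\in I(a)}H_i\Big| .$$

At a fixed point let $H_i=\bigcap_aW_{ai}$. Then $U_{ia}\cap W_{ai}=H_i$ and $R_a\cap\prod U_{ia}=R_a\cap\prod H_i$, so $\beta(U,W)=\beta(H)$. Inside $\prod_iH_i$, constraint $a$ defines a subgroup of index at most $\prod_{i\in I(a)}|H_i|/|R_a\cap\prod H_i|$. The index of an intersection is at most the product of the indices, so $\ln|S_0|\ge\beta(H)$. This proves the first assertion of the theorem.

\begin{lem}\label{white}
If the $H_i$ are the coordinate projections of a subgroup of $S_0$, some fixed point has $\beta(U,W)\ge\beta(H)$.
\end{lem}

\pf Start from $U_{ia}=W_{ai}=H_i$. Then $\beta(U,W)\ge\beta(H)$, and $U\subset\hat U$, $W\subset\hat W$ on all edges. Replace one message at a time by its update. As (\ref{wp}) is monotone, these inclusions persist and the messages increase to a fixed point.

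It remains to see that $\beta$ never decreases. The size of $R_a\cap\prod_jU_{ja}$ is $|U_{ia}\cap\hat W_{ai}|$ times a factor independent of $U_{ia}$. So $\beta$ depends on $U_{ia}$ only through the term
$$\ln\,[\,U_{ia}\cap\hat W_{ai}:U_{ia}\cap W_{ai}\,].$$
This index counts the cosets of $W_{ai}$ in $\hat W_{ai}$ which meet $U_{ia}$, so it grows with $U_{ia}$. Likewise $\beta$ depends on $W_{ai}$ only through $\ln[W_{ai}\cap\hat U_{ia}:W_{ai}\cap U_{ia}]$, which grows with $W_{ai}$. \eop

\subsection{Counting replicas}

To finish, we find a subgroup of $S_0$ whose projections satisfy $\ln|S_0|\le\beta(H)+o(n)$. Pinning followed by a first moment was used for linear equations in \cite{CKKR}, and pinning alone in \cite{ACGM}. The additional step here is to count many solutions at once, which makes the union bound over $H$ negligible. We condition on the degrees. By (E2) we may assume that there are $O(n)$ edges and that any $\sqrt n$ variables have total degree $o(n)$.

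\emph{Pinning.} Start from $S_0$. As long as imposing $x_j=1$ for some $j$ shrinks at least $\sqrt n$ coordinate projections, impose it. A projection can shrink at most $\log_2q$ times, so we stop at a subgroup $S_1$ of index $e^{O(\sqrt n)}$. If imposing $x_j=1$ does not shrink the $i$-th projection, the projection onto $(i,j)$ is a direct product. So under the uniform law on $S_1$, each coordinate is uniform on its projection and is independent of each of the others, with fewer than $\sqrt n$ exceptions.

\emph{Balanced tuples.} Fix $N$. Given subgroups $H_i$, an $N$-tuple of elements of $\prod_iH_i$ labels each variable node $i$, and its half-edges, by an element of $H_i^N$. Let $n_{c,J}$ be the number of half-edges of color $c$ at variables with $H_i=J$. Call the tuple \emph{balanced} if, for all $c$ and $J$, each element of $J^N$ labels $n_{c,J}/|J|^N\pm\tau_n$ of these half-edges. For the projections of $S_1$ and a uniform tuple in $S_1^N$, these counts have the stated means and variance $o(n^2)$, with a bound depending only on the degrees. We can thus fix $\tau_n=o(n)$, independently of the matching, so that at least half of $S_1^N$ is balanced.

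\emph{First moment.} Prescribe a subgroup $H_i$ at each variable node and a subgroup at each half-edge of each function node. There are at most $e^{Cn}$ prescriptions, with $C$ independent of $N$. Say that the matching \emph{respects} a prescription if it joins equal subgroups. The value of $\beta(H)$ is then determined by the prescription.

In that case, a balanced $N$-tuple from $S_0\cap\prod H_i$ gives labels in $H_i^N$ at the variable nodes and in $(R_a\cap\prod H_i)^N$ at the function nodes, which agree along every edge. For any fixed choice of such labels, (E1) and Stirling's formula bound the probability of agreement by
$$\prod_{c,J}\frac{\prod_{g\in J^N}n_{c,J,g}!}{n_{c,J}!}=e^{o(n)}\prod_i|H_i|^{-Nd_i},$$
where $n_{c,J,g}$ counts those of the $n_{c,J}$ half-edges which have label $g$. So the expected number of balanced tuples of solutions, counted on the event that the prescription is respected, is at most $e^{N\beta(H)+o(n)}$.

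By Markov's inequality and a union bound, w.h.p.\ \emph{every} family $H$ admits at most $e^{N\beta(H)+(C+1)n}$ balanced tuples of solutions. For the projections of $S_1$ this gives
$$\ln|S_0|\le\beta(H)+\frac{(C+2)n}{N}+O(\sqrt n).$$
Since $N$ is arbitrary, Lemma \ref{white} completes the proof of Theorem \ref{sp}. \eop

\section{What's next}

Two questions seem to us the most natural. The first is whether some form of Theorem \ref{sp} holds throughout class 3. The operation $m$ behind the parallelogram law suggests that the clusters hidden under one joker state always behave like cosets, but our count uses the group structure. A positive answer would confine further steps of replica-symmetry breaking at the satisfiability threshold to the NP-complete languages.

The second concerns ensembles without gadgets, in which $r=1$ and every function node is a single relation of $\Gamma$. The positive parts of Theorem \ref{main} apply to them unchanged, but the negative parts may need the short loops inside gadgets. We do not know which languages keep their hard region when all such loops are forbidden.

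\end{document}
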